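# IN FIXED DIMENSION EVERY TIGHT ROW OF A SCHRIJVER SYSTEM LIES IN A BASIS OF BOUNDED DETERMINANT

Claude

*Autonomous unpublished manuscript*

We prove that, at a vertex of a full-dimensional rational polyhedron in $\mathbb R^n$, each tight row of the minimal totally dual integral description with integral matrix extends to $n$ linearly independent tight rows whose determinant is bounded in terms of $n$ alone. For interior points, the underlying result on Hilbert bases holds in all closed pointed convex cones, rational or not.

*Key words:* Total dual integrality, Hilbert bases, subdeterminants, successive minima.

## 1. Introduction

Gerards and Sebő [6] showed that a totally dual integral description of a full-dimensional polyhedron has, at each vertex, $n$ tight rows with determinant $\pm1$. They collect these rows along a chain of faces of the normal cone, so a row deep inside that cone may never be chosen. We ask how small the determinant can be made when one of the rows is prescribed.

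Our terminology for polyhedra follows Schrijver [9]. Let $A$ be an integral matrix with $n$ columns, let $b$ be rational, and put $P:=\{x\mid Ax\le b\}$. The system $Ax\le b$ is *totally dual integral* (TDI) if the dual of $\max\{wx\mid Ax\le b\}$ has an integral optimal solution whenever $w$ is integral and the maximum is finite. It is *minimal* if no inequality can be deleted without changing $P$ or losing this property. A full-dimensional rational polyhedron has exactly one minimal TDI description with integral matrix [8], called its *Schrijver system*. We write $A(x_0)$ for the matrix of the rows that are tight at $x_0$, and put
$$\gamma(n):=(16n)^{2n}.$$

**Theorem 1.** *Let $Ax\le b$ be TDI, let $P$ be full-dimensional, let $x_0$ be a vertex of $P$, and let $a$ be a nonzero row of $A(x_0)$. Let $m\ge2$ be an integer exceeding every coefficient in every representation of $a$ as a nonnegative integer combination of nonzero rows of $A(x_0)$. Then $a$ is a row of an $n\times n$ submatrix $B$ of $A(x_0)$ with*
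$$1\le|\det B|\le m^{\gamma(n)}.$$
*If the system is minimal, this holds with $m=2$ for every row of $A(x_0)$.*

Theorem 1 is proved in Section 3. The argument of [6] gives determinant $\pm1$ when $a$ is a primitive facet normal of $P$. For $a$ in the interior of the normal cone it gives the least lattice height of $a$ over a facet of that cone. This height is unbounded even in minimal systems, as $(1,0)$ in the cone spanned by $(1,N)$ and $(1,-N)$ shows.

If the normal cone is covered by unimodular cones spanned by tight rows, then $|\det B|\le m-1$ can be achieved by exchanging $a$ into a cone that contains it. Sebő [10] proved that such covers exist for $n\le3$ and conjectured that they always do, but Bruns and Gubeladze [1] found a counterexample with $n=6$. There are unimodular covers by short vectors in every dimension [2], but their generators need not be rows of the system. For $n\ge4$ we know of no earlier bound for minimal systems that depends on $n$ only.

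Our proof for interior points does not use the faces of the cone, so it also applies to cones without rational faces, where the induction of [6] cannot start. This is Theorem 2 below. Lattice points in such cones arise in conic integer programming [4] and in number theory [5].

**Remarks.** Minimality is needed for a bound in terms of $n$ alone. The system $Ax\le0$ with rows $(1,0)$, $(0,1)$ and $a=(N,N+1)$ is TDI, and each basis containing $a$ has determinant at least $N$ in absolute value. Here $m=N+2$, so the polynomial dependence on $m$ can be improved only in its degree.

Two rows cannot be prescribed. The vectors $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(N,N+1,-1)$ span the four extreme rays of a cone that is the union of two unimodular cones. Hence they are the rows of a minimal TDI system $Ax\le0$. The two bases containing the last two rows have determinants $N$ and $N+1$ in absolute value.

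Our bound for minimal systems is doubly exponential in $n$, and we do not claim that it is close to optimal. In particular, we do not decide whether it can be replaced by $1$.

## 2. Hilbert bases of convex cones

By a *cone* we mean a closed convex cone $C\subset\mathbb R^n$ that has interior points and contains no line. Put $M:=C\cap\mathbb Z^n$, and write $x\preceq y$ if $y-x\in C$. A nonzero element of $M$ is *irreducible* if it is not the sum of two nonzero elements of $M$. Let $H$ be the set of irreducible elements.

Some linear function is positive on $C\setminus\{0\}$ and has bounded level sets in $C$. Therefore each element of $M$ is a sum of elements of $H$. If $C$ is rational polyhedral, then $H$ is its minimal Hilbert basis. In general $H$ may be infinite. The link with TDI systems is well known (see [8] and [9, Chapter 22]).

(1) *In the situation of Theorem 1 the rows of $A(x_0)$ span a rational cone $C$, and $M$ is the set of their nonnegative integer combinations. In particular, every element of $H$ is a row of $A(x_0)$. If the system is minimal, $A(x_0)$ has no other rows.*

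So it is enough to study cones.

**Theorem 2.** *Let $C\subset\mathbb R^n$ be a cone.*

(i) *There are $g_1,\dots,g_n\in H$ with $1\le|\det(g_1,\dots,g_n)|\le2^{6n^3}$.*

(ii) *Let $0\ne h\in M$, and suppose that $h$ is an interior point of $C$ or that $C$ is rational polyhedral. Let $m\ge2$ be an integer such that no nonzero $y\in M$ satisfies $my\preceq h$. Then there are $g_2,\dots,g_n\in H$ with $1\le|\det(h,g_2,\dots,g_n)|\le m^{\gamma(n)}$.*

An irreducible $h$ satisfies the condition on $m$ with $m=2$. For example, embed an order of a totally real number field of degree $n$ as a lattice in $\mathbb R^n$, and let $C$ be the nonnegative orthant. Then (ii) shows that every indecomposable totally positive element, together with $n-1$ others, generates a subgroup of index at most $2^{\gamma(n)}$, whatever the discriminant.

We prove Theorem 2 in Section 3. The rest of this section collects the facts on lattices that we need.

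For a linearly independent set $B\subset\mathbb Z^n$, let $\operatorname{ind}(B)$ be the index of the group generated by $B$ in $\mathbb Z^n\cap\operatorname{lin}B$. If $|B|=n$, this is $|\det B|$. If $U$ is a rational subspace and $X\subset\mathbb Z^n$ is linearly independent modulo $U$, define $\operatorname{ind}(X\mid U)$ in the same way in the lattice $\mathbb Z^n/(U\cap\mathbb Z^n)$. Then

(2) $\operatorname{ind}(B)=\operatorname{ind}(B')\cdot\operatorname{ind}(B\setminus B'\mid\operatorname{lin}B')$ *for all $B'\subset B$.*

Now let $\|\cdot\|$ be a norm on a rational subspace $V$. Let $\lambda_1\le\lambda_2\le\cdots$ be the successive minima of $V\cap\mathbb Z^n$, attained by linearly independent integral vectors $v_1,v_2,\dots$.

(3) *Let $U\subset V$ be a rational subspace of dimension $u$, and compute determinants in a basis of $U\cap\mathbb Z^n$. Then all $x_1,\dots,x_u\in U$ satisfy*
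$$|\det(x_1,\dots,x_u)|\le u!\prod_{i=1}^u\frac{\|x_i\|}{\lambda_i}.$$

Indeed, the unit ball of $U$ contains the convex hull of the points $\pm x_i/\|x_i\|$. By Minkowski's second theorem [3] its volume is at most $2^u/(\lambda_1\cdots\lambda_u)$, since the minima of $U\cap\mathbb Z^n$ are at least those of $V\cap\mathbb Z^n$.

(4) *Let $0<\delta\le K$ and $D\ge n!(K/\delta)^n$. Let $W$ be spanned by the integral vectors of norm at most $\delta$. Let $X$ be a set of integral vectors of norm at most $K$, linearly independent modulo $W$. Then:*

(a) $\operatorname{ind}(X\setminus X'\mid W+\operatorname{lin}X')\le D$ *for all $X'\subset X$.*

(b) *If $x=w+\sum_{y\in X}\alpha_yy$ with $w\in W$, then $|\alpha_y|\le D\|x\|/K$ for all $y\in X$.*

To see this, let $r=\dim W$. Then $v_1,\dots,v_r$ span $W$, and $\lambda_i>\delta$ for $i>r$. Applying (3) to $v_1,\dots,v_r$ followed by $X$ shows that this set has index at most $D$, and (2) gives (a). Applying (3) with $x$ in place of $y$ gives (b) by Cramer's rule.

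## 3. Proof of Theorem 1

We first prove Theorem 2. The case $n=1$ is trivial, so let $n\ge2$. For $z\in C$ put
$$\|x\|_z:=\inf\{t\ge0\mid -tz\preceq x\preceq tz\}.$$
This is a norm on the subspace where it is finite, and $z\preceq cz'$ with $c>0$ implies $\|x\|_{z'}\le c\|x\|_z$. The unit ball is a translate of the Macbeath region of $z$ [7].

By (4), large indices can only be caused by very short integral vectors. The following lemma removes these by moving $z$. For the orthant, a similar idea underlies Margulis' proof that every diagonal orbit of lattices meets a fixed compact set (see [11]).

**Lemma.** *For each $z\in M$ there is a linearly independent set $B\subset H$ such that $\operatorname{ind}(B)\le2^{6n^3}$, each $g\in B$ satisfies $g\preceq2\cdot3^nz$, and $\operatorname{lin}B$ contains every integral vector $v$ with $\|v\|_z\le1$.*

**Proof.** Let $W(z,\rho)$ be the span of the integral vectors $v$ with $\|v\|_z\le\rho$. Put
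$$\rho_d:=\frac{3^{d-n}}{2n},\qquad \beta:=n!\,(4n3^n)^n\le12^{n^2}.$$
We prove the following for $d=0,\dots,n$ by induction: if $\dim W(z,\rho_d)\le d$, then there is a linearly independent $B\subset H$ with $\operatorname{lin}B\supset W(z,1)$, with $\operatorname{ind}(B)\le\beta^{d+1}$, and with $g\preceq2\cdot3^dz$ for all $g\in B$. The case $d=n$ gives the Lemma.

Put $W:=W(z,\rho_d)$. We first find a linearly independent $B'\subset H$ with $\operatorname{lin}B'\supset W$, with $\operatorname{ind}(B')\le\beta^d$, and with $g\preceq2\cdot3^dz$ for all $g\in B'$. If $W=\{0\}$, take $B'=\emptyset$.

Otherwise $d\ge1$. Choose a real vector $v\in W$ with $\|v\|_z=1$, with its sign such that $z_t:=z-tv$ lies outside $C$ for all $t>1$. For $0\le t<1$ we have $(1-t)z\preceq z_t\preceq2z$. Let $\mu(t)$ be the last successive minimum of $W\cap\mathbb Z^n$ for the norm $\|\cdot\|_{z_t}$. It is continuous on $[0,1)$, and $\mu(0)\le\rho_d<1/n$.

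Suppose that $\mu(t)\le1/n$ for all $t<1$. The vectors attaining the minima then have $z$-norm at most $2/n$, so there are finitely many of them. Hence one basis of $W$ serves for a sequence of values $t$ tending to $1$. As $C$ is closed, $\|\cdot\|_{z_1}$ is finite on this basis, and therefore on $v$. Thus $z_t\in C$ for some $t>1$, a contradiction.

So $\mu(t)=1/n$ for some $t<1$. Write $tv$ in a basis of $W$ consisting of integral vectors of $z_t$-norm at most $1/n$, and round the coefficients to the nearest integers. This gives an integral $z'$ with $\|z'-z_t\|_{z_t}\le1/2$, whence
$$\tfrac12z_t\preceq z'\preceq\tfrac32z_t\preceq3z.$$
Thus $z'\in M$, and the last minimum of $W\cap\mathbb Z^n$ for $\|\cdot\|_{z'}$ lies between $2/(3n)$ and $2/n$. The upper bound gives $W\subset W(z',1)$. From $z'\preceq3z$ we get $W(z',\rho_{d-1})\subset W$, and the lower bound shows that this inclusion is proper. The induction hypothesis, applied to $z'$, now gives $B'$.

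An integral vector $x$ with $\|x\|_z\le1$ is the difference of $z+x$ and $z$, and both are sums of elements $g\in H$ with $g\preceq2z$. So we can extend $B'$ by such elements to a linearly independent set $B$ whose span contains $W(z,1)$. Apply (4a) to $\|\cdot\|_z$, with $\delta=\rho_d$ and $K=2\cdot3^d$, taking for $X'$ a subset of $B'$ that is a basis of $\operatorname{lin}B'$ modulo $W$. We get $\operatorname{ind}(B\setminus B'\mid\operatorname{lin}B')\le\beta$, and (2) completes the induction. ∎

**Proof of Theorem 2.** For (i), apply the Lemma to a point $z\in M$ so deep in $C$ that all unit vectors have $z$-norm at most $1$.

For (ii), suppose first that $h$ is an interior point. Moving $h$ as in the Lemma would lose control of its coordinates. Instead we construct a subspace $E$ that behaves like the span of a face, as far as vectors of bounded size are concerned. Over $E$ we then use a version of the height-one argument of [6].

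*Step 1: the constants.* Write $\|\cdot\|$ for $\|\cdot\|_h$, with minima $\lambda_1,\dots,\lambda_n$ attained by $v_1,\dots,v_n$. Put
$$R:=3^{n+1},\qquad K:=mnR^{n+1},\qquad N:=6n(n+2),\qquad \delta_j:=K^{-N^j}.$$
One of the $n+1$ intervals $(\delta_{j+1},\delta_j]$ with $0\le j\le n$ contains no $\lambda_i$. Call it $(\varepsilon,\delta]$, so that $\varepsilon=\delta^N$ and $\delta\le1/K$. Put
$$D:=\delta^{-3n},\qquad \eta_k:=D^{2k+2}\varepsilon\quad(0\le k\le n+1).$$
Then $D\ge n!(K/\delta)^n$, $D\ge K^6$ and $\eta_{n+1}=1$.

Let $W$ be as in (4), and let $r=\dim W$. Then $W$ is spanned by $v_1,\dots,v_r$, which have norm at most $\varepsilon$. So every point of $W$ is within distance $n\varepsilon$ of an integral point of $W$.

Let $Q$ be the set of linear functions $q$ that are nonnegative on $C$ and have $q(h)=1$. This is a compact convex set of dimension $n-1$. We have $\|x\|=\max_{q\in Q}|q(x)|$, and $x\succeq th$ if and only if $q(x)\ge t$ for all $q\in Q$. Let $\theta$ be the centroid of $Q$. It divides each chord through it in ratio at most $(n-1):1$, so
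$$\theta(y)\le\|y\|\le n\theta(y)\qquad(y\in C).$$
Finally, put $\pi(q):=\max\{q(w)\mid w\in W,\ \|w\|\le1\}$. By the minimax theorem, for every $y\in\mathbb R^n$,
$$\min_{q\in Q}\bigl(q(y)+\pi(q)\bigr)=\max\{t\mid y+w\succeq th\text{ for some }w\in W\text{ with }\|w\|\le1\}.\tag{5}$$

*Step 2: the subspace $E$.* Call $k$ *admissible* if there are linearly independent $y_1,\dots,y_k\in M$ and $q\in Q$ such that $z:=y_1+\dots+y_k$ satisfies
$$\theta(z)\le R^k,\qquad q(z)+\pi(q)\le\eta_k.$$

The number $0$ is admissible. Otherwise (5) gives $w\in W$ with $\eta_0h\preceq w\preceq h$. Take an integral $y$ within distance $n\varepsilon$ of $w/(2m)$. Since $n\varepsilon<\eta_0/(2m)\le1/(2m)$, this $y$ is a nonzero element of $M$ with $my\preceq h$, contrary to the hypothesis.

Let $k\le n$ be the largest admissible number, and fix corresponding $y_1,\dots,y_k$, $z$ and $q$. Put
$$E:=\operatorname{lin}\{y_1,\dots,y_k\},\qquad F:=E+W,\qquad \eta:=\eta_{k+1}.$$
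Note that $8n^2\varepsilon\le\eta\le1$. Call $y\in M$ *small* if $\theta(y)\le(R-1)R^k$. Small vectors, which include $z$ and the $y_i$, have norm at most $K$.

(6) *If $y$ is small and $y\notin E$, then $q(y)>\eta/2$, and $y+z+w\succeq\eta h$ for some $w\in W$ with $\|w\|\le1$.*

Indeed, $\theta(y+z)\le R^{k+1}$ and $k+1$ is not admissible. So $q'(y+z)+\pi(q')>\eta$ for all $q'\in Q$. Taking $q'=q$ gives $q(y)>\eta-\eta_k\ge\eta/2$, and (5) gives $w$.

(7) *$E$ has a basis $B_E$ of small elements of $H$ with $\operatorname{ind}(B_E)\le2^{6n^3}$.*

To see this, apply the Lemma to $z$. The span of the resulting set contains $y_1,\dots,y_k$. Each of its elements $g$ is small and has $q(g)\le2\cdot3^n\eta_k\le\eta/2$, so $g\in E$ by (6).

(8) *$|q(x)|\le\eta\|x\|/(8K)$ for all $x\in F$. In particular, $h\notin F$.*

To prove (8), write $x=w+e$, where $w\in W$ and $e$ is a combination of some of the $y_i$ that are independent modulo $W$. By (4b),
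$$-\frac{D\|x\|}{K}\,z\preceq e\preceq\frac{D\|x\|}{K}\,z.$$
Hence $|q(e)|\le D\|x\|q(z)$ and $\|w\|\le(1+D)\|x\|$. It follows that $|q(x)|\le2D\eta_k\|x\|=2\eta\|x\|/D$, and (8) follows since $D\ge16K$.

*Step 3: irreducible vectors with short differences modulo $E$.* Any point of $\mathbb Z^n+E$ can be made integral by adding a combination of the $y_i$ with coefficients in $[0,1)$. Such a combination $e$ satisfies $0\preceq e\preceq z$.

Let $s:=\dim F/E$. The image of $F\cap\mathbb Z^n$ is a lattice in $F/E$, and some $s$ of the vectors $v_1,\dots,v_r$ give a linear basis of $F/E$. By Hermite normal form, the lattice has a basis whose coordinates with respect to these $s$ vectors lie in $[0,1]$. So there are $x_1,\dots,x_s\in W$, of norm at most $n\varepsilon$, whose images form a basis of this lattice. Choose $e_i\in E$ with $0\preceq e_i\preceq z$ and $x_i+e_i\in\mathbb Z^n$.

Let $Y$ be the set of all $y\in M\setminus E$ with $\theta(y)\le5R^k$. It is finite and contains $h$. Choose $p\in Y$ with $q(p)$ least. Then $\eta/2<q(p)\le1$ by (6), and so $p\notin F$ by (8). We now define an integral vector $u_0\in p+F$ with
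$$u_0\succeq n\varepsilon h,\qquad\theta(u_0)\le8R^k.\tag{9}$$

*Case 1: $p\notin F+\mathbb Rh$.* Take $w$ from (6) for $y=p$, and an integral $w'\in W$ with $\|w'-w\|\le n\varepsilon$. Put $u_0:=p+z+w'$. Then $u_0\succeq(\eta-n\varepsilon)h$ and $\theta(u_0)\le6R^k+2$, so (9) holds.

*Case 2: $p=th+f$ with $t\in\mathbb R$ and $f\in F$.* By (8),
$$|q(p)-t|\le\eta\,(K+|t|)/(8K).$$
This gives first $|t|<2$, and then $t\ge q(p)-\eta/4>\eta/4\ge2n^2\varepsilon$. Since $th\in\mathbb Z^n+F$, there are $\xi_1,\dots,\xi_s\in[0,1)$ and $e\in E$ with $0\preceq e\preceq z$ such that
$$u_0:=th+\sum_{j=1}^s\xi_jx_j+e$$
is integral. Then $u_0\succeq(t-n^2\varepsilon)h$ and $\theta(u_0)\le R^k+3$, so (9) holds.

In both cases put $u_i:=u_0+x_i+e_i$ for $i=1,\dots,s$. By (9), each of $u_0,\dots,u_s$ lies in $M\cap(p+F)$ and has $\theta(u_i)\le10R^k$. In particular it is small, and (8) gives $q(u_i)\le q(p)+\eta/4$.

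(10) *When $u_i$ is written as a sum of elements of $H$, exactly one summand lies outside $E$.*

At least one does, because $u_i\notin F$. Suppose that two summands $y,y'$ do, with $\theta(y)\le\theta(y')$. Then $y\in Y$ and $y'$ is small. Since $q$ is nonnegative on the other summands, (6) gives
$$q(y)\le q(u_i)-q(y')<q(p)+\eta/4-\eta/2,$$
contradicting the choice of $p$. This proves (10).

Let $g_i\in H$ be the summand of $u_i$ outside $E$. It is small, and $g_i\equiv u_i$ modulo $E$. Hence $g_i\equiv g_0+x_i$ modulo $E$ for $i=1,\dots,s$.

*Step 4: inserting $h$.* In Case 1 put $B_1:=B_E\cup\{g_0,\dots,g_s,h\}$. The vectors $g_0$ and $h$ are independent modulo $F$, and the differences $g_i-g_0$ give a basis of the lattice in $F/E$. So $B_1$ is linearly independent, and
$$\operatorname{ind}(B_1)=\operatorname{ind}(B_E)\cdot\operatorname{ind}(\{g_0,h\}\mid F).$$

In Case 2 put $B_1:=B_E\cup\{g_1,\dots,g_s,h\}$. Modulo $E+\mathbb Rh$ we have $g_i\equiv x_i+\sum_j\xi_jx_j$. The matrix of these relations has determinant $1+\sum_j\xi_j$, which lies between $1$ and $n$. So $B_1$ is linearly independent, and
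$$\operatorname{ind}(B_1)=\operatorname{ind}(B_E)\cdot\Bigl(1+\sum_j\xi_j\Bigr)\cdot\operatorname{ind}(\{h\}\mid F).$$

In both cases $B_1$ consists of $h$ and elements of $H$, all of norm at most $K$, and its span contains $W$. By (7) and (4a), $\operatorname{ind}(B_1)\le2^{6n^3}nD$.

*Step 5: completing the basis.* Suppose that $B_1$ has been extended to $l-1<n$ linearly independent vectors. Some $v_j$ with $j\le l$ lies outside their span, and hence so does $\lceil\lambda_j\rceil h+v_j\in M$. Write this vector as a sum of elements of $H$, and take a summand $g$ outside the span as the $l$-th vector. Since $l>r$, we have $\lambda_l>\delta$, and so
$$\|g\|\le2\lceil\lambda_l\rceil\le(K/\delta)\lambda_l.$$

Let $B$ be the resulting set of $n$ vectors. Apply (3) to the list consisting of $v_1,\dots,v_r$, then elements of $B_1$ forming a basis of $\operatorname{lin}B_1$ modulo $W$, and then the new vectors in order. Its determinant is at most $n!(K/\delta)^n\le D$ in absolute value. By (2), $\operatorname{ind}(B\setminus B_1\mid\operatorname{lin}B_1)\le D$. Using $D\le K^{3nN^n}$, $K\le m^{5n^2}$ and $N\le12n^2$, we obtain
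$$|\det B|\le2^{6n^3}nD^2\le2^{6n^3}K^{9nN^n}\le m^{46n^3(12n^2)^n}\le m^{\gamma(n)}.$$
This proves (ii) for interior points.

Now let $C$ be rational polyhedral, and let $C_d$, of dimension $d$, be the smallest face containing $h$. The irreducible elements of a face belong to $H$. By the case just proved, $h$ and $d-1$ elements of $H\cap C_d$ form a linearly independent set of index at most $m^{\gamma(d)}$.

Choose faces $C_d\subset C_{d+1}\subset\dots\subset C_n=C$ with $\dim C_j=j$. The Lemma of [6] states that the primitive inner normal of a facet of a rational cone takes the value $1$ on some element of its Hilbert basis. Applied in $\operatorname{lin}C_j$, it gives $g\in H\cap C_j$ with $\operatorname{ind}(\{g\}\mid\operatorname{lin}C_{j-1})=1$. By (2), adding these vectors for $j=d+1,\dots,n$ leaves the index unchanged. ∎

**Proof of Theorem 1.** Let $C$ be the cone spanned by the rows of $A(x_0)$. Suppose that $my\preceq a$ for some nonzero $y\in M$. By (1), both $y$ and $a-my$ are nonnegative integer combinations of nonzero tight rows. This gives a representation of $a$ with a coefficient at least $m$, which is excluded. So Theorem 2(ii) applies with $h=a$, and by (1) the vectors $g_2,\dots,g_n$ are rows of $A(x_0)$. If the system is minimal, then $a$ is irreducible by (1), and we may take $m=2$. ∎
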